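# Minimax Estimation of Systemic Shortfall Risk Measures in Large Financial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate shortfall risk measure (MSRM) secures a financial system by giving capital to each institution before the losses are aggregated by a permutation invariant convex loss function. Its estimators have so far been analysed for a fixed number of institutions. In this paper, we determine how the number of scenarios needed depends on the size of the system, for each loss function separately. For bounded positions, an explicit sequence gives the minimax error for the acceptance set, up to dimension-free logarithmic factors and a fixed rescaling of the range of the positions. Plain Monte Carlo attains this rate. The minimax error for the risk allocation lies between this rate and its square, and both ends occur. We deduce a necessary and sufficient condition for estimation with a number of scenarios independent of the number of institutions, and we compute the rates on several examples.

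## Introduction

Since Artzner et al. (1999), the risk of a position has been measured by the capital that makes it acceptable. In the shortfall risk of Föllmer and Schied (2002), acceptability is a bound on an expected loss. For a system of $d$ institutions with losses $X=(X_1,\dots,X_d)$, one can aggregate the positions and then add capital (Chen et al., 2013). One can also give capital to each institution and aggregate afterwards (Feinstein et al., 2017; Biagini et al., 2019). The MSRM of Armenti et al. (2018) follows the second route:
$$\mathcal A(X)=\{m\in\mathbb R^d:\ E[l(X-m)]\le0\},\qquad R(X)=\inf\Big\{\sum_i m_i:\ m\in\mathcal A(X)\Big\},$$
where $l$ is convex, increasing and permutation invariant.

In practice these objects are computed from $n$ scenarios. Armenti et al. (2018) replace the expectation by a Monte Carlo average. Kaakaï, Matoussi and Tamtalini (2022) observe that this procedure had no convergence theory. They propose a projected Robbins–Monro algorithm, prove that it is consistent and asymptotically normal, and list a lower sensitivity to dimension among its advantages. Ben Hammouda and Nguyen (2026) obtain faster methods when the characteristic function of $X$ is known. AlAli and Ararat (2024) study sample averages for set-valued systemic values-at-risk. In all these convergence results $d$ is fixed. Non-asymptotic bounds are known for univariate shortfall risk (Prashanth and Bhat, 2022; Bartl and Tangpi, 2023).

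This leaves a basic question open. How many scenarios does a large system require, and can any algorithm use substantially fewer than Monte Carlo?

The general theory of stochastic convex optimization gives worst-case answers over classes of Lipschitz functions. In the Euclidean class, stochastic approximation is dimension-free (Nemirovski et al., 2009). Sample averages are not (Shalev-Shwartz et al., 2009), and may need order $d$ scenarios (Feldman, 2016; Carmon et al., 2023). These results do not tell us what happens for a given $l$.

We answer the question for each permutation invariant loss function and bounded positions. The answer depends on a *coalition profile* $(s_M)$. It is the marginal loss carried by the $k$ worst-hit institutions, multiplied by the gap between the $Mk$-th worst and the $Mk$-th best position, and maximized over $k$ and over positions. Set
$$\rho_n=n^{-1/2}\max\Big(1,\ \max_{M\le n}\sqrt M\,s_M\Big).$$
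Up to logarithms and a fixed rescaling of the range, we prove the following.

1. The minimax error for the acceptance set is $\rho_n$, and Monte Carlo attains it.
2. The minimax error for the risk allocation is between $n^{-1/2}+\rho_n^2$ and $\rho_n$. Both ends occur for loss functions with equivalent profiles.
3. Estimation is dimension-free exactly when the normalized loss stays bounded and small coalitions carry a small marginal loss. Whenever some algorithm is dimension-free, even for the total risk alone, so is Monte Carlo for the acceptance set.

Permutation invariance was introduced to express fairness and to obtain the existence of allocations. Here it also rules out the overfitting found by Feldman.

The profile plays the role of the scale-sensitive dimension of Alon et al. (1997). Our upper bound splits the sorted coordinates into dyadic groups, as is usual for symmetric norms (see Kesselheim et al., 2022), and uses the contraction inequality of Maurer (2016). Its main step compares each group with the maximum over a few randomly chosen institutions.

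Section 1 sets up the framework and its elementary properties. Section 2 states and proves the main results. Section 3 treats examples, including the two loss functions of Kaakaï et al. (2022). The classical tools that we use are stated in the Appendix.

## 1 About Permutation Invariant Shortfall Risk

Let $d\ge2$. We write $\mathbf 1$ for the vector of ones, $\mathbf 1_A$ for the indicator of $A\subset\{1,\dots,d\}$, $\bar x$ for the average of the coordinates of $x$, and $x^\downarrow$ for its nonincreasing rearrangement. A vector is *sorted* if $x=x^\downarrow$.

**Definition 1.1.** A *loss function* is a convex, coordinatewise nondecreasing, permutation invariant function $l:\mathbb R^d\to\mathbb R$ that takes both negative and positive values.

This includes every finite permutation invariant loss function of Armenti et al. (2018). Neither differentiability nor strict convexity is assumed.

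Let $\varphi(t)=l(t\mathbf 1)$. Averaging over permutations gives $\varphi(\bar x)\le l(x)\le\varphi(\max_ix_i)$, so $\varphi$ has a unique zero. Translating $l$ along $\mathbf 1$ shifts all allocations by a constant, and multiplying $l$ by a positive number changes nothing. We therefore normalize
$$\varphi(0)=0,\qquad\varphi(-1)=-1,\qquad\text{and set}\quad\kappa:=2\varphi(9).$$
By convexity, $\varphi(t)\ge t$ for $t\notin(-1,0)$. In particular $\kappa\ge18$.

Let $\mathcal P$ be the set of all laws on $[-1,1]^d$, with arbitrary dependence between coordinates. For $P\in\mathcal P$, define
$$F_P(m)=E_P[l(X-m)],\qquad \tau_P(m)=\inf\{t\in\mathbb R:\ F_P(m+t\mathbf 1)\le0\}.$$
Thus $\tau_P(m)$ is the capital missing per institution. It is the unique zero of $t\mapsto F_P(m+t\mathbf 1)$. The acceptance set is $\{\tau_P\le0\}$, and the risk per institution is
$$\bar R(P):=R(X)/d=\inf_m\{\bar m+\tau_P(m)\}\in[-1,1].$$
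The error of an allocation is its missing capital plus its excess cost:
$$\operatorname{err}_P(m)=\tau_P(m)^++(\bar m-\bar R(P))^+.$$
Since $\bar R(P)\le\bar m+\tau_P(m)$, we have $|\bar m-\bar R(P)|\le\operatorname{err}_P(m)$.

**Lemma 1.2.**

1. If $g\in\partial l(y)$, then $g\ge0$ and $g^\downarrow\in\partial l(y^\downarrow)$. If moreover $y\in[-8,8]^d$, then $\sum_ig_i\le\kappa$. Hence $l$ is $\kappa$-Lipschitz on this cube for $\|\cdot\|_\infty$.
2. For $m\in[-3,3]^d$, the numbers $F_P(m)$ and $\tau_P(m)$ have the same sign, and
$$|\tau_P(m)|/9\le|F_P(m)|\le\kappa|\tau_P(m)|.\tag{1.1}$$
3. For every $m$ there is $m'$ with the same average, with $\max m'-\min m'\le2$, and with $l(x-m')\le l(x-m)$ for all $x\in[-1,1]^d$.

*Proof.* (1) Monotonicity gives $g\ge0$. Given $z$, permute it into $z'$ so that $g\cdot z'=g^\downarrow\cdot z$. By the rearrangement inequality,
$$l(z)=l(z')\ge l(y)+g\cdot(z'-y)\ge l(y^\downarrow)+g^\downarrow\cdot(z-y^\downarrow).$$
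Finally, $g\cdot\mathbf 1\le l(y+\mathbf 1)-l(y)\le\varphi(9)+8\le\kappa$.

(2) The convex nonincreasing function $t\mapsto F_P(m+t\mathbf 1)$ vanishes at $\tau=\tau_P(m)\in[-4,4]$ and is at most $-1$ at $t=5$. If $\tau\ne0$, its chord between $\tau$ and $0$ therefore has slope at most $-1/9$. By (1), this slope is at least $-\kappa$.

(3) Clip the coordinates of $m$ to $[a,a+2]$, with $a$ chosen by continuity to preserve the average. Call the result $m'$, and let $z=x-m'$. If $m_i$ was raised, then $z_i\ge-1-a$. If $m_j$ was lowered, then $z_j\le-1-a$. By (1), some $g\in\partial l(z)$ has $g_i\ge g_j$ for all such $i,j$. Hence $l(x-m)-l(z)\ge g\cdot(m'-m)\ge0$. ∎

**Comment.** By (3), every allocation is dominated by one of the form $u+t\mathbf 1$ with $u\in[-1,1]^d$. The restriction of $\tau_P$ to $[-1,1]^d$ describes the acceptable allocations of this form, and
$$\bar R(P)=\min_{u\in[-1,1]^d}\{\bar u+\tau_P(u)\}.$$
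Moreover, any allocation can be moved into $[-3,3]^d$ without increasing its error for any $P$. Apply (3), then replace the result by $\mathbf 1$ if its average exceeds $1$, and shift it up to average $-1$ if its average is below $-1$.

## 2 Systemic Risk Measures and Sample Complexity

An estimator is a possibly randomized function of $n$ independent scenarios with law $P$. We consider the minimax errors for the acceptance set, the allocation and the total risk:
$$\begin{aligned}
\mathcal E_n^{\rm set}&=\inf_{\hat\tau}\sup_{P\in\mathcal P}E\sup_{u\in[-1,1]^d}|\hat\tau(u)-\tau_P(u)|,\\
\mathcal E_n^{\rm all}&=\inf_{\hat m}\sup_{P\in\mathcal P}E\operatorname{err}_P(\hat m),\\
\mathcal E_n^{\rm tot}&=\inf_{\hat R}\sup_{P\in\mathcal P}E|\hat R-\bar R(P)|.
\end{aligned}$$
The Monte Carlo estimator is $\hat\tau=\tau_{P_n}$, where $P_n$ is the empirical law. We denote its worst-case error in the first line by $\mathcal E_n^{\rm MC}$. The Monte Carlo allocation is $u+\tau_{P_n}(u)\mathbf 1$, where $u$ is any minimizer of $\bar u+\tau_{P_n}(u)$ on $[-1,1]^d$. Each of the two terms in its error is at most $\sup_{[-1,1]^d}|\tau_{P_n}-\tau_P|$. Hence
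$$\mathcal E_n^{\rm tot}\le\mathcal E_n^{\rm all}\le2\mathcal E_n^{\rm MC}.\tag{2.1}$$

### 2.1 Main Results

For $y\in\mathbb R^d$ and $1\le k\le d$, let
$$G_k(y)=\max_{g\in\partial l(y)}\ \sum_{i\le k}g_i^\downarrow.$$
Let $\Delta_j(y)=y^\downarrow_j-y^\downarrow_{d+1-j}$ for $j\le d/2$, and $\Delta_j(y)=0$ for $j>d/2$.

**Definition 2.1.** For $b>0$ and integers $M,n\ge1$, the *coalition profile* and its associated rate are
$$s_M(b)=\sup_{y\in[-b,b]^d}\ \max_{k}\ G_k(y)\,\Delta_{Mk}(y),\qquad
\rho_n(b)=\frac1{\sqrt n}\max\Big(1,\ \max_{M\le n}\sqrt M\,s_M(b)\Big).$$

From now on, $c$ and $C$ denote positive constants that depend only on $\kappa$, uniformly for $\kappa$ bounded. They do not depend on $d$ or $n$.

**Theorem 2.2 (Acceptance set).** For every loss function and every $n$,
$$c\,\rho_n(1/4)\ \le\ \mathcal E_n^{\rm set}\ \le\ \mathcal E_n^{\rm MC}\ \le\ C\,\rho_n(5)\log^6\!\Big(2+\frac1{\rho_n(5)}\Big).$$

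**Theorem 2.3 (Risk allocation).** For every loss function and every $n$,
$$c\left(\frac1{\sqrt n}+\frac{\rho_n(1/4)^2}{\log^3\big(2+1/\rho_n(1/4)\big)}\right)\ \le\ \mathcal E_n^{\rm all}\ \le\ C\,\rho_n(5)\log^6\!\Big(2+\frac1{\rho_n(5)}\Big).$$

For $B\ge1$, laws on $[-B,B]^d$ are handled by the normalized loss function $l^B(x)=l(Bx)/|\varphi(-B)|$, with all errors multiplied by $B$. Note that $1\le|\varphi(-B)|\le B$.

**Theorem 2.4 (Dimension-free estimation).** Let $l_d$ be a normalized loss function on $\mathbb R^d$ for each $d$. The following are equivalent.

1. For every $B\ge1$, $\sup_d\mathcal E_n^{\rm tot}(l_d^B)\to0$ as $n\to\infty$.
2. For every $B\ge1$, $\sup_d\mathcal E_n^{\rm MC}(l_d^B)\to0$ as $n\to\infty$.
3. For every $b>0$,
$$\sup_dl_d(b\mathbf 1)<\infty\qquad\text{and}\qquad\lim_{\delta\to0}\ \sup_d\ \sup_{y\in[-b,b]^d,\ k\le\delta d}G_k(y)=0.$$

**Remark 2.5.**

1. Since $s_M$ is nonincreasing, $\rho_n\le\varepsilon$ holds exactly when $n\ge D(\varepsilon)/\varepsilon^2$, where $D(\varepsilon)=\max(\{1\}\cup\{Ms_M^2:s_M>\varepsilon\})$. Thus $D(\varepsilon)$ is the effective number of institutions.
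2. The upper and lower bounds use cubes of different sizes. If $l$ is positively homogeneous, then $s_M(b)=bs_M(1)$, so $\rho_n(5)\le20\rho_n(1/4)$. The two rates are also equivalent in all the examples of Section 3.
3. The square in Theorem 2.3 cannot be removed, and the upper bound cannot be lowered (Proposition 3.1).
4. The lower bounds cover every method based on independent scenarios, including Robbins–Monro and Polyak–Ruppert algorithms. They do not cover methods that use an explicit description of $P$, such as importance sampling or Fourier inversion.

### 2.2 Proof of the upper bounds

By (2.1), it is enough to bound $\mathcal E_n^{\rm MC}$. For $u\in[-1,1]^d$, the allocation $m=u+\tau_P(u)\mathbf 1$ lies in $[-3,3]^d$ and has $F_P(m)=0$. Applying (1.1) to $P_n$ gives
$$|\tau_{P_n}(u)-\tau_P(u)|\le9|F_{P_n}(m)-F_P(m)|.$$

Write $\rho=\rho_n(5)\ge n^{-1/2}$. We may assume $\rho\le1/8$, and we set $L=\log_2(1/\rho)\ge3$. In this subsection only, divide $l$ by $\kappa$. Subgradients then have sum at most $1$ on $[-8,8]^d$, and by the definition of $\rho$,
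$$G_k(y)\,\sigma_k(y)\le\rho\quad\text{on }[-5,5]^d,\qquad\text{where }\ \sigma_k(y):=\max_{M\le n}\sqrt{M/n}\ \Delta_{Mk}(y).\tag{2.2}$$
By symmetrization (Lemma 4.1), it suffices to prove that for all $x_1,\dots,x_n\in[-1,1]^d$ and independent random signs $\epsilon_t$,
$$\frac1nE\sup_{m\in[-3,3]^d}\sum_t\epsilon_t\,l(x_t-m)\le C\rho L^6.\tag{2.3}$$

**Step 1: very small coalitions are negligible.** We claim that $G_k\le2\rho$ on $[-4,4]^d$ when $k\le\rho d/n$.

Let $y$ be sorted, let $A$ be the first $k$ indices, and let $A'$ be the last $kn$ indices. The vector $z=y+\mathbf 1_A-\mathbf 1_{A'}$ is sorted and has $\Delta_{nk}(z)\ge1$. So $G_k(z)\le\rho$ by (2.2). A sorted subgradient at $y+\mathbf 1_A$ has mass at most $kn/d\le\rho$ on $A'$, whence $l(y+\mathbf 1_A)\le l(z)+\rho$. Also $l(y)\ge l(z-\mathbf 1_A)$. Therefore
$$G_k(y)\le l(y+\mathbf 1_A)-l(y)\le\rho+l(z)-l(z-\mathbf 1_A)\le\rho+G_k(z)\le2\rho.$$

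Set $k_0=\lfloor\rho d/n\rfloor+1$. For the integers $p\ge0$ with $k_p:=2^pk_0\le d$, let
$$\nu_p=\lceil d/(4k_p)\rceil\le d/k_p\le2^{-p}n/\rho.\tag{2.4}$$
Call $p$ *critical* if $p\le3L$.

**Step 2: localization.** Given $m$ and a critical $p$, let $t_p$ minimize $\sigma_{k_p}(x_t-m)$ over $t$. Let $\sigma^{(p)}$ be the smallest element of $\{\rho,2\rho,4\rho,\dots\}$ that is at least this minimum.

The values of $(t_p,\sigma^{(p)})_p$ partition $[-3,3]^d$ into at most $(n(L+5))^{3L+1}$ cells. By Lemma 4.1, restricting the supremum in (2.3) to the worst cell costs at most $C\sqrt{L\log n/n}$. This is at most $C\rho L$, because $n\ge\rho^{-2}$.

Fix a cell. Put $w_p=2\rho/\sigma^{(p)}$ for critical $p$, and $w_p=2$ otherwise. By (2.2), the choice of $t_p$ and the bound $G_k\le1$,
$$G_{k_p}(x_t-m)\le w_p\le2\qquad\text{for all }t,\text{ all }p\text{ and all }m\text{ in the cell}.\tag{2.5}$$

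We next show that a large weight $w_p$ forces the cell to be small. Fix a critical $p$ and write $k=k_p$, $\sigma=\sigma^{(p)}$ and $y=x_{t_p}-m$. Let $\mu=y^\downarrow_{\lceil d/2\rceil}$. For $a\in[\sigma,8]$, the integer $M=\lceil n\sigma^2/a^2\rceil\le n$ satisfies $\Delta_{Mk}(y)\le a$. Since $n\sigma^2\ge1$,
$$\#\{i:|y_i-\mu|>a\}\le2Mk\le130\,kn\sigma^2/a^2.$$
Let $v$ be $y-\mu\mathbf 1$ clipped to $[-\sigma,\sigma]$, and let $u$ be the remainder. Integrating the last bound against $2(a-\sigma)\,da$ gives
$$x_{t_p}-m=\mu\mathbf 1+v+u,\qquad|\mu|\le4,\quad\|v\|_\infty\le\sigma,\quad\|u\|_\infty\le8,\quad\|u\|_2^2\le CLkn\sigma^2.\tag{2.6}$$

**Step 3: comparison with random maxima.** Let $I$ be a list of $\nu_p$ independent uniform indices in $\{1,\dots,d\}$. For $f:\mathbb R\to\mathbb R$, set
$$\langle f\rangle_p(y)=E_I\,f\big(\max_{i\in I}y_i\big).$$
This is permutation invariant in $y$. With $f_a(z)=(z-a)^+$, let
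$$\delta_p(y,z)=\sup_{|a|\le4}|\langle f_a\rangle_p(y)-\langle f_a\rangle_p(z)|.$$
We claim that for $y,z\in[-4,4]^d$,
$$l(y)-l(z)\le16\rho+16\sum_pG_{k_p}(y)\,\delta_p(y,z).\tag{2.7}$$

We may take $y$, $z$ and $g\in\partial l(y)$ sorted. Then $l(y)-l(z)\le\sum_ig_i(y_i-z_i)$, and the indices $i<k_0$ contribute at most $16\rho$ by Step 1.

Fix $p$, write $k=k_p$ and $\nu=\nu_p$, and let $J=\{i\le d:k\le i<2k\}$. The probabilities
$$\pi_i=P(\min I=i)=\Big(1-\frac{i-1}d\Big)^\nu-\Big(1-\frac id\Big)^\nu$$
are nonincreasing. For $i\in J$ they satisfy $\pi_i\ge\frac\nu d\big(1-\frac{(\nu-1)i}d\big)\ge\frac1{8k}$. For every $j$,
$$\sum_{i\le j}\pi_iy_i=\min_{|a|\le4}\Big\{a\sum_{i\le j}\pi_i+\langle f_a\rangle_p(y)\Big\},$$
the minimum being attained at $a=y_j$. The same holds for $z$. Thus the sum of $\pi_i(y_i-z_i)$ over any interval of indices is at most $2\delta_p$ in absolute value.

The level sets of a monotone sequence are intervals. So inserting monotone weights with values in $[0,W]$ multiplies such a bound by at most $W$. On $J$, insert first the weights $1/\pi_i\le8k$ and then the weights $g_i\le G_k(y)/k$. We obtain $|\sum_{i\in J}g_i(y_i-z_i)|\le16G_k(y)\delta_p$, which proves (2.7).

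We now expand $f_a$ in the Faber–Schauder system. Let $T_{0,1}(z)=z$. For $q\ge1$, split $[-4,4]$ into $2^{q-1}$ equal intervals, and let $T_{q,j}(z)$ be the distance from $z$ to the complement of the $j$-th interval.

The linear interpolant of $f_a$ on $2^Q$ equal intervals is within $8\cdot2^{-Q}$ of $f_a$. Up to a constant, it is a combination of one function $T_{q,j}$ from each level $q\le Q$, with coefficients in $[-1,1]$. Indeed, successive interpolants differ only on the interval containing $a$, and all their slopes lie in $[0,1]$.

Take $Q_p=p+\lceil L\rceil$ and $\beta_p=(p+L)^2/L$. Then $\sum_p2^{-Q_p}\le2\rho$ and $\sum_p(Q_p+1)\beta_p^{-2}\le C$. Define
$$\Phi_t(m)=\big(\beta_pw_p\langle T_{q,j}\rangle_p(x_t-m)\big)_{p,\ q\le Q_p,\ j}.$$
By (2.5), (2.7) and the Cauchy–Schwarz inequality, all $m,m'$ in the cell satisfy
$$l(x_t-m)-l(x_t-m')\le C\rho+C\|\Phi_t(m)-\Phi_t(m')\|_2.$$
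Theorem 4.2 now gives
$$\frac1nE\sup_{\rm cell}\sum_t\epsilon_tl(x_t-m)\le C\rho+\frac Cn\sum_p\sum_{q\le Q_p}\beta_pw_pS_{p,q},\tag{2.8}$$
where
$$S_{p,q}=E\sup_{\rm cell}\sum_t\epsilon_t\langle\psi_t\rangle_p(x_t-m),\qquad\psi_t=\sum_j\epsilon_{t,j}T_{q,j}.$$
The $\epsilon_{t,j}$ are further independent signs, and the factor $\epsilon_t$ may be inserted by symmetry. Each $\psi_t$ is $1$-Lipschitz on $\mathbb R$. We condition on these functions from now on.

**Step 4: estimates for the maxima.** Write $\nu=\nu_p$. Given $z_1,\dots,z_n\in\mathbb R^\nu$, Theorem 4.3 applies to the process
$$H(v)=\sum_t\epsilon_t\big[\psi_t(\max(z_t+v))-\psi_t(\max z_t)\big],\qquad v\in\mathbb R^\nu.$$
The subtracted terms have mean zero and do not depend on $v$.

Suppose first that $p$ is not critical. Move the supremum inside $E_I$, and take $z_t=(x_t)_I$ and $v\in[-3,3]^\nu$. This cube has entropy at most $\nu\log(1+6/\eta)$ at scale $\eta$. With (2.4),
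$$S_{p,q}\le C\sqrt{n\nu_p}\le Cn\rho\,2^{-(p-3L)/2}.\tag{2.9}$$

Now let $p$ be critical. Write $\sigma=\sigma^{(p)}$ and $\lambda_0=\sigma\sqrt n\ge1$, and let $H_I$ be the process with $z_t=(x_t-x_{t_p})_I$. For $\lambda\ge\lambda_0$, let
$$U_\lambda=\{\mu\mathbf 1+u\in\mathbb R^\nu:\ |\mu|\le4,\ \|u\|_\infty\le8,\ \|u\|_2\le\lambda\}.$$
Fix $\eta\in[\sigma,24]$. Rounding $u/\eta$ towards zero produces an integer vector of $\ell^1$ norm at most $h=\lfloor\lambda^2/\eta^2\rfloor$. There are at most $\binom{2\nu+h}h$ such vectors. If $h\ge1$, then $\nu/h\le C\rho^{-3}$ by (2.4), so the logarithm of their number is at most $CLh$.

Discretizing $\mu$ as well, we find that $U_\lambda$ has entropy at most $CL\lambda^2/\eta^2$ at scale $\eta$. Hence
$$\big\|\sup_{U_\lambda}|H_I|\big\|_{L^2}\le Cn\sigma+C\sqrt{nL}\,\lambda\log(24/\sigma)\le CL^{3/2}\sqrt n\,\lambda.$$
Let
$$\Xi_I=\sup_{|\mu|\le4,\ \|u\|_\infty\le8}\frac{|H_I(\mu\mathbf 1+u)|}{\lambda_0+\|u\|_2}.$$
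Here $\|u\|_2\le8\sqrt\nu\le8\rho^{-3/2}\lambda_0$. Summing over at most $CL$ dyadic values of $\lambda$ gives $E[\Xi_I^2]\le CL^4n$ for each $I$.

In the decomposition (2.6), dropping $v$ costs at most $n\sigma$. Moreover $E_I\|u_I\|_2^2=(\nu/d)\|u\|_2^2\le CL\lambda_0^2$. By the Cauchy–Schwarz inequality in $I$, uniformly on the cell,
$$E_IH_I(\mu\mathbf 1+u_I)\le C\sqrt L\,\lambda_0\,(E_I\Xi_I^2)^{1/2}.$$
Taking expectations yields
$$S_{p,q}\le CL^{5/2}n\sigma^{(p)}.\tag{2.10}$$

In (2.8) there are at most $CL^2$ pairs $(p,q)$ with $p$ critical. For these, $\beta_p\le CL$ and $w_p\sigma^{(p)}=2\rho$, so they contribute at most $C\rho L^{11/2}$. By (2.9), the other pairs contribute at most $C\rho L^2$. This proves (2.3). ∎

### 2.3 Proof of the lower bound in Theorem 2.2

We start with two bounds that come from common shocks.

**Lemma 2.6.** The three minimax errors are at least $c/\sqrt n$. If $\varphi(1/2)\ge2n$, then $\mathcal E_n^{\rm tot}\ge1/8$.

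*Proof.* If $P$ is carried by $\mathbb R\mathbf 1$, then $\bar R(P)=\tau_P(0)$, because $l(x)\ge\varphi(\bar x)$. Consider the laws $p\delta_{\mathbf 1}+(1-p)\delta_{-\mathbf 1}$. For $p_0=1/(1+\varphi(1))\in[1/\kappa,1/2]$, we have $\tau(0)=0$. For $p_1=p_0+1/(4\sqrt{\kappa n})$, we have $\tau(0)\ge c/\sqrt n$ by (1.1). The Kullback–Leibler divergence between the two samples is at most $1/8$, so Lemma 4.4(1) applies.

For the second claim, compare $\delta_0$ with $(1-\frac1{2n})\delta_0+\frac1{2n}\delta_{\mathbf 1}$. The samples are within $1/2$ in total variation. The first law has risk $0$. The second has $F(\mathbf 1/2)>0$, and hence risk above $1/2$. ∎

Fix $M\le n$, an integer $k$, a sorted $y\in[-\frac14,\frac14]^d$ and a sorted $g\in\partial l(y)$. Write $G=\sum_{i\le k}g_i$ and $\Delta=\Delta_{Mk}(y)$. We must show that $\mathcal E_n^{\rm set}\ge cG\Delta\sqrt{M/n}$.

By Lemma 2.6, we may assume that $G\Delta\sqrt M$ exceeds a large constant. Then, with $N=M-1$,
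$$Mk\le d/2,\qquad N\ge32,\qquad G\ge2\kappa k/d,\qquad NG\Delta\ge16\kappa.$$

**Allocations.** Pair each $j\le Mk$ with $j'=d+1-j$, and set $a_j=y_j-y_{j'}\in[\Delta,1/2]$. For $1\le r\le N$, group $r$ consists of the pairs with $j=rk+i$, $1\le i\le k$.

For $\zeta\in\{\pm1\}^N$, define $m^\zeta\in[0,1/2]^d$ as follows. In each pair of group $r$, the amount $a_j$ goes to $j$ if $\zeta_r=1$ and to $j'$ if $\zeta_r=-1$. All other coordinates are zero.

**Scenarios.** For $r\le N$ and $\omega=\pm1$, define $x^{r,\omega}\in[-1,1]^d$ by four rules.

- In each group other than $r$, both members of the pair $(j,j')$ lose $y_j$.
- For $i\le k$ and $j=rk+i$, institutions $i$ and $i'$ lose $y_j$ and $y_{j'}$.
- In this same pair $(j,j')$, the member that receives capital when $\zeta_r=\omega$ loses $y_i+a_j$. The other member loses $y_{i'}$.
- Every remaining institution loses its coordinate of $y$.

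If $\zeta_r=\omega$, then $x^{r,\omega}-m^\zeta$ is a permutation of $y$. Otherwise it is a permutation of $y+\sum_{i\le k}a_{rk+i}(e_i-e_{i'})$, where $(e_i)$ is the canonical basis. Consequently
$$l(x^{r,\omega}-m^\zeta)=l(y)+D_r1_{\{\zeta_r\ne\omega\}},$$
where
$$\frac\kappa2\ge D_r\ge\Delta\sum_{i\le k}(g_i-g_{i'})\ge\Delta\Big(G-\frac{\kappa k}d\Big)\ge\frac{G\Delta}2.$$

**Laws.** Let $\alpha=1/(4\kappa)$ and $\beta=\sqrt{N/n}$. For $\xi\in\{\pm1\}^N\cup\{0\}$, set
$$P_\xi=(1-\alpha)\delta_{a\mathbf 1}+\alpha\sum_{r,\omega}\frac{1+\beta\xi_r\omega}{2N}\,\delta_{x^{r,\omega}}.$$
The number $F_{P_0}(m^\zeta)$ does not depend on $\zeta$. It is negative for $a=-1$ and positive for $a=1$, so we can choose $a$ to make it zero. Then
$$F_{P_\xi}(m^\zeta)=-\frac{\alpha\beta}{2N}\sum_rD_r\xi_r\zeta_r.$$

Suppose that $\xi$ and $\xi'$ differ on a set $J$ with $|J|\ge N/8$. Take $\zeta=\xi'$ on $J$. Outside $J$, choose the signs one after the other so that $|\sum_{r\notin J}D_r\xi_r\zeta_r|\le\kappa/2$. Since $\sum_{r\in J}D_r\ge NG\Delta/16\ge\kappa$,
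$$F_{P_\xi}(m^\zeta)\ge\frac{\alpha\beta G\Delta}{64},\qquad F_{P_{\xi'}}(m^\zeta)\le-\frac{\alpha\beta G\Delta}{64}.$$
By (1.1), $\tau_{P_\xi}$ and $\tau_{P_{\xi'}}$ differ by at least $c\beta G\Delta$ at $m^\zeta$. Finally,
$$\mathrm{KL}(P_\xi^{\otimes n}\,\|\,P_0^{\otimes n})\le n\alpha\beta^2\le N/72.$$
Lemma 4.4(2) gives $\mathcal E_n^{\rm set}\ge c\beta G\Delta$, as required. ∎

### 2.4 Proof of the lower bound in Theorem 2.3

We use a model in which one block of institutions is hit at a time. Let $y\in[-\frac14,\frac14]^d$ be sorted, let $k\le d/2$, and let $0<\gamma\le\min(1,G_k(y))$. Set
$$y'=y+\tfrac12\mathbf 1_{\{1,\dots,k\}},\qquad N=\lfloor d/k\rfloor,\qquad\alpha=\frac1{4\kappa},\qquad\theta=\frac{\alpha\gamma}{6\kappa}.$$
Then $l(y')-l(y)\ge\gamma/2$.

Fix disjoint blocks $B_1,\dots,B_N$ of $k$ institutions. Let $Q_r$ be the law of a uniformly random permutation of $y'$ that places its first $k$ entries on $B_r$, and write $f_r=F_{Q_r}$. For a probability vector $w$ on the blocks, let
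$$P_w=(1-\alpha)\delta_{a\mathbf 1}+\alpha\sum_rw_rQ_r,$$
where $a\in[-1,1]$ solves $(1-\alpha)\varphi(a)+\alpha l(y')=0$. We use the subscript $w$ in place of $P_w$. Thus $F_w(0)=0$ for every $w$. Let $w^0$ be the uniform vector.

**Lemma 2.7.** We have $\bar R(P_{w^0})\ge-54\kappa/N$. If $w$ gives mass at least $1/3$ to a set of at most $\theta N$ blocks, then $\bar R(P_w)\le-\theta/2$.

*Proof.* For the second claim, let $m$ give $1/2$ to each institution in these blocks and $0$ to the others. Then $\bar m\le\theta/2$. By monotonicity, $F_w(m)\le-\alpha\gamma/6=-\kappa\theta$, so $\tau_w(m)\le-\theta$.

For the first claim, let $m\in[-3,3]^d$ be an optimal allocation for $P_{w^0}$. We have $N^{-1}\sum_rf_r(m)=E\,l(y'-m\circ\pi)$, where $\pi$ is the random permutation of the construction, with $r$ uniform.

The vector $E[m\circ\pi]$ has average $\bar m$ and is constant on its last $d-k$ coordinates. Its first $k$ coordinates equal the average of $m$ over $\bigcup_rB_r$, which is within $6/N$ of $\bar m$. Since $k\le d/2$, all its coordinates are within $6/N$ of $\bar m$. Jensen's inequality gives
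$$0\ge F_{w^0}(m)\ge F_{w^0}(\bar m\mathbf 1)-6\kappa/N.$$
Since $\tau_{w^0}(\bar m\mathbf 1)=-\bar m$, the claim follows from (1.1). ∎

An accurate allocation must therefore favour the blocks that are hit most often. We will connect these blocks to the others by a chain of weights in which neighbours are hard to distinguish.

**Step 1: parameters.** Write $\rho=\rho_n(1/4)$. By Lemma 2.6, we may assume $\rho>n^{-1/2}$. Then there are $M\le n$, $k'\le d/(2M)$ and a sorted $y$ with $\rho\le G_{k'}(y)\sqrt{M/n}$. Use the block model with $k=\lfloor d/(2M)\rfloor$ and $\gamma=\min(1,G_k(y))$. Then $2M\le N\le4M$, and
$$\lambda:=\theta\sqrt{N/n}\quad\text{satisfies}\quad c\rho\le\lambda\le2\theta.$$
With $L=\log(1/\lambda)\ge1$, it suffices to prove $\mathcal E_n^{\rm all}\ge c\lambda^2/L^3$. By Lemma 2.6 again, we may assume $\lambda^2\ge C_0L^3/\sqrt n$ for a constant $C_0$ of our choice. This implies $\theta N\ge\lambda^2n\ge C_0L^3\sqrt n$.

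Set
$$q=C_1L,\qquad h=\frac1{5q}\sqrt{\frac{\theta N}n},\qquad T=\Big\lceil\frac{\log(2/\theta)}h\Big\rceil.$$
Then $qh\le1/5$, $h\ge\lambda/(5q)$ and $T\le CL/h$. Choosing first $C_1\ge1$ and then $C_0$ large, we have
$$8\kappa Te^{1-q}\le\theta/72,\qquad24T\le\theta N,\qquad54\kappa/N\le\theta/4.\tag{2.11}$$

**Step 2: the weights.** Let $v_p=e^{ph}$ for $0\le p\le T$, so that $2/\theta\le v_T\le6/\theta$. For $1\le p\le T$, let $n_p=\lfloor N/(4Tv_p)\rfloor$, which is at least $1$ by (2.11).

Put $\lfloor\theta N\rfloor$ blocks at level $T$, and $n_p$ blocks at level $p$ for $1\le p<T$. The remaining blocks, at least $N/2$ of them, are at level $0$. Give each block of level $p$ the weight $v_p/Z$, where $Z$ is the normalizing constant. This defines $w$.

Level $T$ contributes between $N$ and $6N$ to $Z$, and the other levels contribute at most $5N/4$. Thus $N\le Z\le8N$, all weights are at most $6/(\theta N)$, and level $T$ has mass at least $1/3$. By Lemma 2.7 and (2.11),
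$$\bar R(P_{w^0})-\bar R(P_w)\ge\theta/4.\tag{2.12}$$
For each $p\ge1$, match $n_p$ blocks of level $p$ with $n_p$ blocks of level $p-1$. We have
$$n_p\,\frac{v_p-v_{p-1}}Z\ge\frac h{128\,T}.\tag{2.13}$$

**Step 3: consequences of accuracy.** Let $\hat m$ have worst-case expected error $\eta$. We may assume that it takes values in $[-3,3]^d$.

We may also apply a uniformly random permutation of the blocks to the sample, and its inverse to the output. This does not increase the worst-case error, and it makes the law of $\hat m$ equivariant under permutations of the blocks. In particular, $E_wf_r(\hat m)$ depends only on the level $p$ of $r$. Call it $b_p$.

For $m\in[-3,3]^d$, (2.12) gives $\tau_{w^0}(m)\ge\bar R(P_{w^0})-\bar m\ge\theta/4-\operatorname{err}_w(m)$. By (1.1),
$$F_{w^0}(m)\ge\theta/36-\kappa\operatorname{err}_w(m),\qquad F_w(m)\le\kappa\operatorname{err}_w(m).$$
Hence $\alpha\sum_r(w_r^0-w_r)E_wf_r(\hat m)\ge\theta/36-2\kappa\eta$. Since $w$ increases with the level, the mass that $w-w^0$ gives to the levels $p,\dots,T$ lies in $[0,1]$. Summation by parts yields
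$$\alpha\sum_{p=1}^T(b_{p-1}-b_p)^+\ge\theta/36-2\kappa\eta.\tag{2.14}$$

On the other hand, any permutation $m'$ of $m$ has the same cost as $m$. So $\tau_w(m')\ge-\operatorname{err}_w(m)$, and $F_w(m)-F_w(m')\le2\kappa\operatorname{err}_w(m)$. Exchanging the capital of blocks $r$ and $r'$ exchanges $f_r(m)$ and $f_{r'}(m)$, and leaves the other terms of $F_w(m)$ unchanged.

Write each matched pair as $(r,r')$, with $r$ at the higher level $p$. The pairs with $p$ of a given parity are disjoint. For each parity, exchange those pairs with $f_r(m)>f_{r'}(m)$. Adding the two inequalities and taking expectations,
$$\alpha\sum_{(r,r')}(w_r-w_{r'})\,E_w\big(f_r(\hat m)-f_{r'}(\hat m)\big)^+\le4\kappa\eta.\tag{2.15}$$

**Step 4: neighbouring levels are confused.** Fix a matched pair $(r,r')$ at levels $p$ and $p-1$. Let $w'$ be $w$ with these two weights exchanged. Attach to each scenario the label of its mixture component, and let $\Lambda$ be the likelihood ratio of $w'$ to $w$ for the labelled sample. Then
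$$E_{w'}\Lambda^q=\Big[1+\alpha w_r(e^{qh}-1)(1-e^{-(q+1)h})\Big]^n\le\exp(4nw_rq^2h^2)\le e.$$
So $\Lambda>e$ has probability at most $e^{1-q}$ under $w'$.

The variable $U=(f_r(\hat m)-f_{r'}(\hat m))^+$ lies in $[0,8\kappa]$. By equivariance,
$$(b_{p-1}-b_p)^+\le E_w\big(f_{r'}(\hat m)-f_r(\hat m)\big)^+=E_{w'}U\le e\,E_wU+8\kappa e^{1-q}.$$
Insert this in (2.15), and use (2.13), (2.14) and (2.11):
$$4\kappa\eta\ge\frac h{128\,eT}\Big(\frac\theta{72}-2\kappa\eta\Big).$$
Therefore $\eta\ge c\theta h/T\ge c\theta h^2/L\ge c\lambda^2/L^3$. ∎

### 2.5 Proof of Theorem 2.4

Assume (3) and fix $B$. The constants $\kappa$ of the functions $l_d^B$ are bounded in $d$. Their profiles satisfy
$$s_M(5)\le10B\sup\{G_k(y):\ y\in[-5B,5B]^d,\ k\le d/(2M)\},$$
where $G_k$ refers to $l_d$. So the profiles are bounded and tend to zero as $M\to\infty$, uniformly in $d$. Hence $\rho_n(5)\to0$ uniformly, and Theorem 2.2 gives (2). By (2.1), (2) implies (1).

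Assume (1). Since $l_d^B(\mathbf 1/2)\ge l_d(B\mathbf 1/2)/B$, the second claim of Lemma 2.6 gives the first condition in (3).

Suppose that the second condition fails. Then there are $B\ge1$ and $\gamma>0$ such that the block model exists for some $l_d^B$ with $N$ arbitrarily large. The number $\theta$ stays bounded away from zero, because $\kappa$ is bounded.

We use the usual birthday argument. Let $w$ be the empirical distribution of $J=\lfloor\theta N\rfloor$ independent uniform blocks. A sample from $P_w$ makes at most $n$ uniform choices among these $J$ draws. When no draw is chosen twice, the chosen blocks are independent and uniform. So the mixture of the laws $P_w^{\otimes n}$ is within $n^2/J$ of $P_{w^0}^{\otimes n}$ in total variation.

For $N$ large, Lemma 2.7 gives $\bar R(P_{w^0})-\bar R(P_w)\ge\theta/4$ for every such $w$. By Lemma 4.4(1), $\mathcal E_n^{\rm tot}(l_d^B)\ge\theta/16$ for some $d$, whatever $n$ is. This contradicts (1). ∎

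## 3 Examples

In this section $\asymp$ hides constants that depend only on $\kappa$, on the radius $b$ and on the exponent $p$.

### 3.1 Supermodular loss functions

If $l$ is supermodular, then $l(y+e_i)-l(y)$ is nondecreasing in $y$. Let $y\in[-b,b]^d$ and $g\in\partial l(y)$. Go from $b\mathbf 1$ to $(b+1)\mathbf 1$ one coordinate at a time. Each of the $d$ increments of $l$ is at least $g_i$, so
$$g_i\le\frac{\varphi(b+1)-\varphi(b)}d.$$
Thus $s_M(5)\le5\kappa/M$ and $\rho_n\asymp n^{-1/2}$. In Theorem 2.4(3), only the first condition remains.

Both loss functions of Kaakaï et al. (2022) are supermodular. For their quadratic loss
$$\sum_ix_i+\frac12\sum_i(x_i^+)^2+\alpha\sum_{i<j}x_i^+x_j^+,\qquad0\le\alpha\le1,$$
normalization gives $\varphi(t)=t+(1+\alpha(d-1))t^2/2$ for $t\ge0$. Estimation is dimension-free if and only if the systemic weight satisfies $\alpha=O(1/d)$.

Their exponential loss is proportional to $\sum_ie^{\beta x_i}+\alpha e^{\beta\sum_ix_i}-\alpha-d$. It is dimension-free when $\alpha=0$. For fixed $\alpha,\beta>0$, we have $\varphi(1/2)\ge\alpha(e^{\beta d/2}-1)/(d+\alpha)$. By Lemma 2.6, every estimator then needs exponentially many scenarios in the worst case.

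### 3.2 Covering the $K$ largest losses

Let $l(x)=K^{-1}\sum_{i\le K}x_i^\downarrow$, in the spirit of the "cover two" rule for clearing houses. Then $G_k=\min(1,k/K)$ everywhere. Hence $s_M\asymp\min(1,d/(MK))$ for $M\le d/2$, and
$$\rho_n\asymp\min\Big(1,\sqrt{\frac d{Kn}}\Big).$$
The effective number of institutions is $d/K$.

The next result shows that both ends of Theorem 2.3 occur, up to logarithms. For $K=1$, its two loss functions have equivalent profiles.

**Proposition 3.1.**

1. For the loss function above, $\mathcal E_n^{\rm all}\ge c\min(1,\sqrt{d/(Kn)})$.
2. For $l(x)=(e^{\max_ix_i}-1)/(1-e^{-1})$, we have $\rho_n\asymp\min(1,\sqrt{d/n})$, but $\mathcal E_n^{\rm all}\le C(d\log n/n+n^{-1/2})$.

*Proof.* (1) If $d<3K$, use Lemma 2.6. Otherwise take $N$ disjoint blocks of size $K$, where $N$ is the largest even integer with $NK\le d-K$. Then $NK\ge2d/5$.

Let $\xi\in\{\pm1\}^N$ satisfy $\xi_{2j}=-\xi_{2j-1}$, and let $0<\beta\le1/2$. Let $X=\mathbf 1_{B_r}$ with probability $w_r=\frac Kd(1+\beta\xi_r)$, and $X=0$ with the remaining probability.

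Here $\tau=F$, and $\bar m+\tau(m)$ is invariant under shifts along $\mathbf 1$. Shift $m$ so that its $K$ smallest entries sum to zero. Any $K$ or more entries then have a nonnegative sum. If $\mu_r\ge0$ is the average of $m$ on $B_r$, then
$$\begin{aligned}
\bar m+\tau(m)&\ge\sum_r\Big[\frac Kd\mu_r+w_r(1-\mu_r)^+\Big]\\
&\ge\sum_r\min\Big(\frac Kd,w_r\Big)+\frac{\beta K}{2d}\,\#\{r:\operatorname{sign}(\mu_r-\tfrac12)\ne\xi_r\}.
\end{aligned}$$
The indicator of the blocks with $\xi_r=1$ shows that $\bar R\le\sum_r\min(K/d,w_r)$. So $\operatorname{err}(m)$ is at least the last term.

Changing the signs of one pair gives a divergence of at most $Cn\beta^2K/d$ between the samples. Take $\beta=c\min(1,\sqrt{d/(Kn)})$ and apply Lemma 4.4(3).

(2) On each fixed cube $G_k\asymp1$, which gives $\rho_n$. Moreover
$$e^{\bar u+\tau_P(u)}=E\exp\big(\bar u+\max_i(X_i-u_i)\big).$$
For $u\in[-1,1]^d$, the exponent on the right is convex in $u$ and lies in $[-1,3]$. The map $z\mapsto\exp(-e^{z-3})$ is concave and decreasing for $z\le3$. So the integrand is $e^{-3}$-exp-concave in $u$.

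For $n\ge2$, apply Theorem 4.5 to half of the sample. Since $\bar R\ge-1$, it returns $u$ with $E[\bar u+\tau_P(u)]-\bar R\le Cd\log n/n$. The other half gives an estimate $\hat t$ of $\tau_P(u)$ with mean error at most $C/\sqrt n$. The allocation $u+\hat t\mathbf 1$ has the stated error. ∎

### 3.3 Moments and semideviations

Write $\|x\|_{(p)}=(d^{-1}\sum_i|x_i|^p)^{1/p}$ and $\delta=k/d$. We take $p\ge2$ and $M\le n$, in a large system with $d\ge4n^2$.

**First case: $l(x)=\bar x+\|x^+\|_{(p)}$.** Hölder's inequality gives $G_k\le2\delta^{1/p}$. Conversely, let $k=\lfloor d/(2M)\rfloor$. Let $y$ equal $b$ on $k$ coordinates, $-b$ on $Mk$ coordinates and $0$ elsewhere. Then $G_k(y)\ge\delta^{1/p}$ and $\Delta_{Mk}(y)\ge b$. Therefore
$$s_M\asymp M^{-1/p},\qquad\rho_n\asymp n^{-1/p}.$$

**Second case: $l(x)=\bar x+\|(x-\bar x\mathbf 1)^+\|_{(p)}$.** For nonconstant $y$, let $\sigma=\|(y-\bar y\mathbf 1)^+\|_{(p)}$. The gradient is $g_i=(1+h_i-\bar h)/d$, where $h_i=((y_i-\bar y)^+/\sigma)^{p-1}$ and $\bar h\le1$. Hölder's and Markov's inequalities give
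$$G_k(y)\le\delta+\min\big(\delta^{1/p},\ \delta(2b/\sigma)^{p-1}\big),\qquad\Delta_{Mk}(y)\le\min\Big(2b,\frac{2\sigma}{M\delta}\Big).$$
The term $\delta$ contributes at most $b/M$ to the product. For the other term, bound $\Delta_{Mk}$ by a constant times $(\sigma/(M\delta))^{1/(p-1)}$, and treat $\sigma\le\delta^{1/p}$ and $\sigma>\delta^{1/p}$ separately. In both cases the product is $O(M^{-1/(p-1)})$.

The same three-valued $y$ as above, now with $k=\lfloor dM^{-p/(p-1)}/4\rfloor$, has $\sigma\asymp\delta^{1/p}$ and attains this order. Therefore
$$s_M\asymp M^{-1/(p-1)},\qquad\rho_n\asymp n^{-1/\max(2,\,p-1)}.$$

The two loss functions have comparable Lipschitz constants for $\|\cdot\|_{(p)}$. Yet the rate $n^{-1/2}$ is lost beyond $p=2$ for the first, and only beyond $p=3$ for the second. The factor $\Delta_{Mk}$ in the profile accounts for the difference.

### 3.4 Without permutation invariance

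We adapt the construction of Feldman (2016) to show that the upper bound needs symmetry. Let $d$ be a large multiple of $4$, and let $N=\lfloor c_0d\rfloor$ for a small absolute constant $c_0$.

A random choice gives vectors $u_t$ for $t\le N$ and $v_S$ for $S\subset\{1,\dots,N\}$, all in $\{\pm1\}^{d/2}$, with zero sums and pairwise inner products at most $d/4$. Set
$$l(y)=\bar y+\frac14\Big(\max_{S,\ t\in S}\ \frac2d\,(u_t,v_S)\cdot y-\frac32\Big)^+.$$
This function is convex, and its subgradients lie in $[\frac1{2d},\frac3{2d}]^d$. So it is increasing and $\rho_n\asymp n^{-1/2}$. It also satisfies $\tau_P=F_P$.

For $X=(u_t,0)$ and $m=(0,-v_S)$, we have $l(X-m)=\frac18 1_{\{t\in S\}}$. Let $t$ be uniform, and let $S$ be the set of values absent from the sample. The Monte Carlo error at $m$ is then at least $1/16$ for every $n\le N/2$.

## 4 Appendix

### 4.1 Rademacher averages

Here the $\epsilon$'s are independent uniform signs and $C$ is an absolute constant. The first lemma combines symmetrization with the bounded differences inequality (see Boucheron et al., 2013).

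**Lemma 4.1.** For a separable class $\mathcal F$ of functions bounded by $4$, let $\mathfrak R_x(\mathcal F)=n^{-1}E\sup_{f\in\mathcal F}\sum_t\epsilon_tf(x_t)$. Then
$$E\sup_{f\in\mathcal F}|P_nf-Pf|\le4\sup_x\mathfrak R_x(\mathcal F)+\frac8{\sqrt n}.$$
For $J$ such classes,
$$\mathfrak R_x\Big(\bigcup_{j\le J}\mathcal F_j\Big)\le\max_j\mathfrak R_x(\mathcal F_j)+C\sqrt{\frac{\log J}n}.$$

**Theorem 4.2 (Maurer, 2016).** Let $S$ be countable and $a\ge0$. Suppose that $f_t:S\to\mathbb R$ and $\Phi_t:S\to\ell^2$ satisfy $f_t(s)-f_t(s')\le a+\|\Phi_t(s)-\Phi_t(s')\|_2$ for all $s,s'$. Then
$$E\sup_s\sum_{t\le n}\epsilon_tf_t(s)\le na+\sqrt2\,E\sup_s\sum_{t,j}\epsilon_{t,j}\Phi_t(s)_j.$$

Maurer proves the case $a=0$. For $a>0$, apply it to $\inf_{s'}\{f_t(s')+\|\Phi_t(s)-\Phi_t(s')\|_2\}$, which is within $a$ of $f_t(s)$. In Section 2.2 we use a countable dense subset of each cell.

**Theorem 4.3 (Dudley's bound; see Vershynin, 2018, Section 8.1).** Let $U\subset\mathbb R^\nu$ contain $0$ and have diameter at most $D$ and covering numbers $\mathcal N(\eta)$ for $\|\cdot\|_\infty$. Let $H=\sum_{t\le n}\epsilon_th_t$, where each $h_t$ is $1$-Lipschitz for $\|\cdot\|_\infty$ and $h_t(0)=0$. Then for $0\le\sigma\le D$,
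$$\big\|\sup_U|H|\big\|_{L^2}\le Cn\sigma+C\sqrt n\int_\sigma^D\sqrt{\log\mathcal N(\eta)}\,d\eta.$$

This is the tail form of the chaining bound, with the chain stopped at scale $4\sigma$. We call $\log\mathcal N(\eta)$ the entropy at scale $\eta$.

### 4.2 Minimax lower bounds and exp-concave optimization

**Lemma 4.4 (Le Cam, Fano, Assouad; see Tsybakov, 2009, Chapter 2).**

1. Suppose that a real parameter is at least $a$ under one law and at most $a-\Delta$ on a family of laws. Suppose also that the sample law of the first is within $1/2$, in total variation, of a mixture of sample laws from the family. Then the minimax expected error is at least $\Delta/4$.
2. Let $N\ge32$. Suppose that $\mathrm{KL}(P_\xi^{\otimes n}\|P_0^{\otimes n})\le N/64$ for all $\xi\in\{\pm1\}^N$. Suppose also that the parameters of $P_\xi$ and $P_{\xi'}$ are at distance at least $\Delta$ whenever $\xi$ and $\xi'$ differ in at least $N/8$ places. Then the minimax expected error is at least $\Delta/4$.
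3. Suppose that sample laws indexed by $\{\pm1\}^J$ are within $1/2$ in total variation whenever their indices differ in one place. Then every estimator of the index makes, under some index, at least $J/4$ mistakes on average.

**Theorem 4.5 (Hazan et al., 2007, with online-to-batch conversion).** Let $U\subset\mathbb R^d$ be a convex body and $a>0$. Suppose that $u\mapsto\exp(-af(u,x))$ is concave on $U$ for each $x$. Then some estimator $\hat u\in U$, built from $n$ independent copies of $X$, satisfies
$$Ef(\hat u,X)-\min_{u\in U}Ef(u,X)\le\frac{d\,(1+\log(n+1))}{an}.$$

## References

AlAli, W. and Ararat, Ç. (2024). Systemic values-at-risk and their sample-average approximations. arXiv:2408.08511.

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44.

Armenti, Y., Crépey, S., Drapeau, S. and Papapantoleon, A. (2018). Multivariate shortfall risk allocation and systemic risk. *SIAM Journal on Financial Mathematics* 9.

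Artzner, P., Delbaen, F., Eber, J.-M. and Heath, D. (1999). Coherent measures of risk. *Mathematical Finance* 9.

Bartl, D. and Tangpi, L. (2023). Non-asymptotic convergence rates for the plug-in estimation of risk measures. *Mathematics of Operations Research* 48.

Ben Hammouda, C. and Nguyen, T. N. (2026). Single- and multi-level Fourier-RQMC methods for multivariate shortfall risk. arXiv:2602.06424.

Biagini, F., Fouque, J.-P., Frittelli, M. and Meyer-Brandis, T. (2019). A unified approach to systemic risk measures via acceptance sets. *Mathematical Finance* 29.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Carmon, D., Livni, R. and Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

Chen, C., Iyengar, G. and Moallemi, C. (2013). An axiomatic approach to systemic risk. *Management Science* 59.

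Feinstein, Z., Rudloff, B. and Weber, S. (2017). Measures of systemic risk. *SIAM Journal on Financial Mathematics* 8.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*. arXiv:1608.04414.

Föllmer, H. and Schied, A. (2002). Convex measures of risk and trading constraints. *Finance and Stochastics* 6.

Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.

Kaakaï, S., Matoussi, A. and Tamtalini, A. (2022). Estimation of systemic shortfall risk measure using stochastic algorithms. arXiv:2211.16159.

Kesselheim, T., Molinaro, M. and Singla, S. (2022). Online and bandit algorithms beyond $\ell_p$ norms. arXiv:2210.13755.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*. arXiv:1605.00251.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19.

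Prashanth, L. A. and Bhat, S. P. (2022). A Wasserstein distance approach for concentration of empirical risk estimates. *Journal of Machine Learning Research* 23.

Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2009). Stochastic convex optimization. *COLT*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
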